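# Approximation Thresholds for Finding Quasi-Identifiers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Motwani and Xu asked for a small set of attributes that nearly identifies the tuples of a table with $n$ tuples and $m$ attributes. Its size is compared with that of the smallest exact key. For fixed error $\epsilon$, their approximation ratios are $\ln m+O(1)$ for separating a $1-\epsilon$ fraction of the pairs, and $\ln(mn)+O(1)$ for obtaining $(1-\epsilon)n$ distinct values. Later work reduced the sample size for the first problem, but not its ratio.

For separation, we obtain ratio $\frac12\ln\frac1\epsilon+\ln\ln\frac e\epsilon+O(1)$, independent of $m$ and $n$, from $O(m/\sqrt\epsilon)$ sampled tuples at constant failure probability. For each fixed $\epsilon$, the polynomial-time threshold is exactly $\max\{1,\frac12\ln\frac1\epsilon\}$. For distinct values and fixed $\epsilon,c>0$, we obtain ratio $\ln\ln n+O(1)$ in a constant number of passes while storing $O(mn^c)$ tuples, and the leading term is optimal. The lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and allow attributes with arbitrary domains.

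## 1. INTRODUCTION

A few harmless-looking attributes can together single out most people in a published table. To assess this risk, the owner of the data needs to know how few attributes suffice. Computing a smallest key is NP-hard, and the table may not fit in memory. Motwani and Xu [1] therefore accept a set that is almost a key, and find it by running the greedy set cover algorithm on the tuple pairs of a random sample. Hildebrant, Le, Ta and Vu [2] later showed that a smaller sample suffices.

The reduction to set cover ignores the fact that agreement on a set of attributes is an equivalence relation. We use this fact to improve all three sampling guarantees in Section 2 of [1]. For fixed error, we also show that the new leading terms are the best possible.

### 1.1 Definitions and Overview of Results

Let $T$ be a table of $n\ge2$ different tuples on $m$ attributes. An attribute set $A$ partitions any $R\subseteq T$ into *$A$-classes* of tuples that agree on $A$. With $c$ ranging over the class sizes, put
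$$U_R(A)=\sum c(c-1),\qquad D_R(A)=\sum c\ln c .$$
Thus $U_R(A)$ counts the ordered pairs that $A$ fails to separate. The set $A$ is

- a *key* if $U_T(A)=0$;
- a *$\beta$-separation quasi-identifier* if $U_T(A)\le(1-\beta)n(n-1)$;
- a *$\beta$-distinct quasi-identifier* if $T$ has at least $\beta n$ $A$-classes.

Let $k$ be the minimum size of a key, and $k_\beta$ the minimum size of a $\beta$-separation quasi-identifier. Throughout, $0<\epsilon,\delta<1$, $0<\beta\le1$ and $\Lambda=\ln(2^{m+1}/\delta)$.

The *$(\epsilon,\delta)$-Separation* and *$(\epsilon,\delta)$-Distinct Minimum Key* problems ask for a $(1-\epsilon)$-separation or $(1-\epsilon)$-distinct quasi-identifier $A$, with failure probability $\delta$. The approximation ratio is $|A|/k$. The *Minimum $\beta$-Separation* problem asks for a $(1-\epsilon)\beta$-separation quasi-identifier, and its ratio is $|A|/k_\beta$. For this last problem define
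$$a=\sqrt{1-\beta},\qquad b=\sqrt{1-(1-\epsilon)\beta},\qquad \rho(\beta,\epsilon)=\ln\frac{1-a}{b-a}.\tag{1}$$
Note that $\rho(1,\epsilon)=\frac12\ln\frac1\epsilon$, and that $\rho(\beta,\epsilon)<\ln\frac1\epsilon$ for every $\beta$.

Our results, stated here for constant $\delta$, are as follows.

1. **Separation.** One pass and $O(m/\sqrt\epsilon)$ sampled tuples give ratio $\frac12\ln\frac1\epsilon+\ln\ln\frac e\epsilon+O(1)$. The middle term disappears when $\epsilon\ge m^{-O(1)}$ and the table is larger than the sample bound. The earlier ratios are $\ln\frac m\epsilon+O(1)$ with $O(m/\epsilon)$ samples [1, Theorem 5] and $O(\ln\frac m\epsilon)$ with $O(m/\sqrt\epsilon)$ samples [2, Proposition 1]. (Section 2.3)

2. **Distinct values.** For fixed $\epsilon,c>0$, a constant number of passes and $O(mn^c)$ stored tuples give ratio $\ln\ln n+O(1)$. The one-pass algorithm of [1, Theorem 7] has ratio $\ln(mn)+O(1)$ with $O(\sqrt{mn})$ samples. In one pass and with that sample size, we obtain $\frac12\ln\frac nm+\ln\ln n+O(1)$ for $n\ge16\Lambda/\epsilon$. (Section 2.4)

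3. **$\beta$-separation.** For fixed $\beta,\epsilon,\eta>0$, one pass and $O(m)$ samples give ratio $\max\{1,\rho(\beta,\epsilon)+\eta\}$. The ratio in [1, Theorem 8] is $\ln m+O(1)$. (Section 2.5)

4. **Hardness.** For fixed $\beta,\epsilon,\eta>0$, polynomial time does not suffice for ratio $\rho(\beta,\epsilon)-\eta$ in the separation problems, or for ratio $(1-\eta)\ln\ln n$ in the distinct problem, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even with the whole table in memory. (Section 2.1)

Running times count comparisons of entries and real arithmetic operations, including logarithms. For a sum $X$ of independent $[0,1]$-valued variables with mean $\mu$, we use the Chernoff bounds $\Pr[X\le\mu/2]\le e^{-\mu/8}$ and $\Pr[X\ge(1+\eta)\mu]\le e^{-\eta^2\mu/3}$, the latter for $0<\eta\le1$.

## 2. FINDING MINIMUM KEYS

We begin with the lower bounds (Section 2.1). We then describe a greedy rule (Section 2.2) and combine it with sampling for the two minimum key problems (Sections 2.3 and 2.4). Section 2.5 gives the exact threshold for separation.

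### 2.1 Hardness Results

Dinur and Steurer [3] proved that, for every fixed $\gamma>0$, it is NP-hard to approximate Set Cover on $M$ elements within $(1-\gamma)\ln M$. Consider an instance with sets $S_1,\dots,S_{m_0}$ and optimum $\kappa$. We pass to partial covers by repetition, as Feige [4] does for maximum coverage.

**LEMMA 1.** *Let $r=r(M)$ and $\alpha=\alpha(M)\in(0,1)$ satisfy $\ln(1/\alpha)=o(\ln M)$ and $\limsup r/\ln(1/\alpha)<1$. Suppose that, for all large $M$, a polynomial-time procedure takes any nonempty set $E$ of elements and selects at most $r(\kappa+1)$ sets that leave at most $\alpha|E|$ elements of $E$ uncovered. Then $\mathrm P=\mathrm{NP}$. If the procedure is randomized with success probability $2/3$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

PROOF. Apply the procedure repeatedly to the uncovered elements. At most $1+\ln M/\ln(1/\alpha)$ calls are needed. For some fixed $\gamma\in(0,1)$ and all large $M$, the resulting cover has size at most $(1-\gamma)(\kappa+1)\ln M$. If $\kappa\ge2/\gamma$, this is at most $(1-\gamma/2)\kappa\ln M$. Instances with smaller $\kappa$ or bounded $M$ can be solved exhaustively. In the randomized case, repeat each call $O(\log M)$ times and keep the smallest answer with the required coverage. □

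**THEOREM 2.** *Fix $\beta$, $\epsilon$ and $0<r<\rho(\beta,\epsilon)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a $(1-\epsilon)\beta$-separation quasi-identifier of size at most $rk_\beta$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized one does so with probability $2/3$.*

PROOF. Given $E$, build a table with $n=(M+m_0)^2$ tuples, numbered from $1$. Of these, $d=\lfloor an\rfloor$ are *dummies*, with $a$ as in (1). Assign the others to the elements of $E$ as evenly as possible.

In attribute $j\le m_0$, a tuple assigned to an element of $S_j$ has its own number, and every other tuple has $0$. To make all tuples different, add one attribute for each dummy, equal to $1$ on that dummy and $0$ elsewhere.

The attributes of an optimal cover isolate every non-dummy. They leave $d(d-1)\le a^2n(n-1)$ ordered pairs unseparated, so $k_\beta\le\kappa$. The algorithm's output $A$ therefore has size at most $r\kappa\le rM$.

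Suppose the sets represented in $A$ leave a fraction $\alpha'$ of $E$ uncovered. Let $z$ be the number of tuples that are zero throughout $A$. Then
$$z\ge d-|A|+\alpha'(n-d)-M\ge \bigl(a+\alpha'(1-a)\bigr)n-O(M).$$
On the other hand, $z(z-1)\le b^2n(n-1)$, so $z\le bn+1$. Hence
$$\alpha'\le\frac{b-a}{1-a}+O(1/M)=e^{-\rho(\beta,\epsilon)}+O(1/M),$$
and Lemma 1 applies. □

For distinct values, we arrange that one uncovered element spoils a whole group of tuples.

**THEOREM 3.** *Fix $\epsilon,\eta\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, for all large $n$, a $(1-\epsilon)$-distinct quasi-identifier of size at most $(1-\eta)k\ln\ln n$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized one does so with probability $2/3$.*

PROOF. Take a prime $P\in[M,2M]$, and put $N=\lceil\ln M\rceil$ and $Q=\lceil2/(1-\epsilon)\rceil$. Given $E$, choose $\pi:\mathbb F_P\to E$ so that every fiber has size at least $\lfloor P/|E|\rfloor\ge P/(2|E|)$.

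For each $(u,v)\in\mathbb F_P^2$, the table has a *group* of tuples indexed by $y\in\{1,\dots,Q\}^N$. Attribute $0$ has value $(u,v)$. The value of attribute $j\ge1$ is obtained from $y$ by replacing $y_i$ with $0$ whenever $\pi(u+iv)\notin S_j$.

Attribute $0$ together with any cover is a key, so $k\le\kappa+1$. Also $n=P^2Q^N=M^{\Theta(1)}$. Thus the table has polynomial size, and $\ln\ln n=\ln\ln M+O(1)$.

Let $A$ be $(1-\epsilon)$-distinct, and let $W\subseteq E$ consist of the elements not covered by the sets represented in $A$. Put $w=|\pi^{-1}(W)|/P\ge|W|/(2|E|)$. For a uniform group, let $X$ count the indices $i\le N$ with $\pi(u+iv)\in W$. The points $u+iv$ are uniform and pairwise independent, as in two-point sampling [5]. So $\mathbb EX=Nw$ and $\mathbb EX^2\le Nw+(Nw)^2$. By Cauchy–Schwarz, $\Pr[X>0]\ge Nw/(1+Nw)$.

In a group with $X>0$, some coordinate of $y$ affects no attribute of $A$. That group contributes at most $Q^{N-1}$ distinct values. Therefore
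$$\epsilon\ge\Bigl(1-\frac1Q\Bigr)\Pr[X>0]\ge\frac{1+\epsilon}2\cdot\frac{Nw}{1+Nw}.$$
This gives $Nw\le2\epsilon/(1-\epsilon)$, and so $|W|\le\alpha|E|$ for $\alpha=4\epsilon/((1-\epsilon)N)$. Since $\ln(1/\alpha)=\ln\ln M+O(1)$, Lemma 1 applies with $r=(1-\eta)\ln\ln n$. □

### 2.2 An Entropy Greedy Algorithm

Let $\Phi=\sum_iw_iD_{R_i}$, where $w_i\ge0$ and $R_i\subseteq T$. The *Entropy Greedy Algorithm* for $\Phi$ repeatedly adds the attribute that decreases $\Phi$ most. It is a variant of the information content heuristic of Berman, DasGupta and Kao [6]. The following lemma is the standard greedy estimate [7] for this potential.

**LEMMA 4.** *If the initial potential is at most $\Phi_0$ and $0<\theta\le\Phi_0$, then Entropy Greedy reaches $\Phi\le\theta$ within $\lceil k\ln(\Phi_0/\theta)\rceil$ steps.*

PROOF. Let $K$ be a minimum key. Consider a current class of some $R_i$, of size $c$, and let $X$ be a uniform tuple in it. Adding attribute $j$ decreases its contribution $c\ln c$ by $cH(X_j)$, where $H$ is Shannon entropy in nats. Subadditivity gives
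$$\sum_{j\in K}H(X_j)\ge H(X_K)=\ln c.$$
Summing over the classes and over $i$, we see that some $j\in K$ decreases $\Phi$ by at least $\Phi/k$. After $t$ steps the potential is at most $e^{-t/k}\Phi_0$. □

### 2.3 $(\epsilon,\delta)$-Separation Minimum Key

Both earlier algorithms compute an exact key of their sample, so their bounds worsen as the sample grows. We stop while many sampled pairs are still unseparated. Two lemmas justify this. The first shows that $D$ controls the square root of $U$, which is the source of the factor $\frac12$.

**LEMMA 5.** *For all $R$ and $A$, we have $D_R(A)\ge\sqrt{U_R(A)}\,\ln\bigl(1+\sqrt{U_R(A)}\bigr)$.*

PROOF. Assume $U=U_R(A)>0$. The function $g(x)=\ln(1+x)/x$ is decreasing, and every class size satisfies $c-1\le\sqrt U$. Hence
$$D_R(A)=\sum_{c\ge2}c(c-1)\,g(c-1)\ge U\,g(\sqrt U).\qquad\square$$

The second lemma shows that a sample retains nearly its expected number of unseparated pairs.

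**LEMMA 6.** *Let $R$ contain each tuple independently with probability $q$. If $W=q\sqrt{U_T(A)}\ge2$ and $0<\eta<1$, then*
$$\Pr\bigl[U_R(A)\le(1-\eta)W^2\bigr]\le e^{-\eta^2W/10}.$$

PROOF. We use Janson's inequality [8]. Let $X$ count the members of a fixed set family that are contained in $R$, and let $\mu=\mathbb EX$. Let $\bar\Delta$ be the sum of $\Pr[e\cup f\subseteq R]$ over ordered pairs of intersecting members $e,f$, including $e=f$. The inequality states that $\Pr[X\le(1-\eta)\mu]\le\exp(-\eta^2\mu^2/(2\bar\Delta))$.

Apply it to the family of unordered pairs that $A$ does not separate. Then $X=U_R(A)/2$ and $\mu=W^2/2$. Since $c-2\le\sqrt{U_T(A)}$ for each class of $T$,
$$\bar\Delta=\mu+q^3\sum c(c-1)(c-2)\le \tfrac12W^2+W^3\le\tfrac54W^3 .$$
Thus $\mu^2/(2\bar\Delta)\ge W/10$. □

The *Entropy Separation Algorithm* has a parameter $\eta\in(0,\frac12]$. Put $V=10\Lambda/\eta^2$ and $V_0=\sqrt{\epsilon n(n-1)}$.

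1. If $V_0>V$, form $R$ by keeping each tuple independently with probability $q=V/V_0$, and set $\tau=(1-\eta)V^2$. Otherwise set $R=T$ and $\tau=V_0^2$.
2. Starting from $A=\emptyset$, run Entropy Greedy for $D_R$ until $U_R(A)\le\tau$. Output $A$.

**THEOREM 7.** *Let $s=(1+\eta)^2V/\sqrt\epsilon=O(\Lambda/(\eta^2\sqrt\epsilon))$. With probability at least $1-\delta$, we have $|R|\le s$, the output $A$ is a $(1-\epsilon)$-separation quasi-identifier, and*
$$|A|\le\Bigl\lceil k\Bigl(\tfrac12\ln\tfrac1\epsilon+\ln\ln\tfrac e\epsilon+3\Bigr)\Bigr\rceil.\tag{2}$$
*If $V_0>V$, which holds whenever $n>s$, then on the same event*
$$|A|\le\Bigl\lceil k\Bigl(\ell+\ln\Bigl(1+\frac{\ell}{\ln(em)}\Bigr)\Bigr)\Bigr\rceil,\qquad\text{where }\ell=\tfrac12\ln\tfrac1\epsilon+3\eta.\tag{3}$$

PROOF. *Suppose $V_0>V$.* A set that is not a $(1-\epsilon)$-separation quasi-identifier has $W>V$ in Lemma 6. It therefore passes the stopping test with probability at most $e^{-\Lambda}$.

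Since $n>V\ge10/\eta^2$, we have $V\le qn\le(1+\eta)V/\sqrt\epsilon$. So $\Pr[|R|>s]\le e^{-\eta^2V/3}\le e^{-\Lambda}$. A union bound over these at most $2^m+1$ events gives failure probability at most $\delta$. Assume that none of them occurs.

Put $V'=\sqrt\tau$. Then $V'\ge28\Lambda\ge em$, and
$$s/V'=(1+\eta)^2(1-\eta)^{-1/2}\epsilon^{-1/2}\le e^\ell.$$
The initial potential is thus at most $s\ln s\le e^\ell V'(\ell+\ln V')$. By Lemma 5, the stopping test is met once $D_R(A)\le V'\ln V'$. The quotient of these two quantities is $e^\ell(1+\ell/\ln V')$, so Lemma 4 gives (3). Bound (2) follows because $3\eta\le\frac32$ and $1+\ell\le\frac52\ln\frac e\epsilon$.

*Suppose $V_0\le V$.* Then $n\le1+V/\sqrt\epsilon\le s$, and the output is valid by the stopping rule. Put $V'=\max\{V_0,1\}$. Before termination, $U_T(A)$ is a positive even integer larger than $V_0^2$, so it exceeds $V'^2$. By Lemma 5, the algorithm stops once $D_T(A)\le V'\ln(1+V')$. Since $n\le V'\sqrt{2/\epsilon}$,
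$$\frac{n\ln n}{V'\ln(1+V')}\le\sqrt{\frac2\epsilon}\Bigl(1+\frac12\log_2\frac2\epsilon\Bigr)\le\frac{e}{\sqrt\epsilon}\ln\frac e\epsilon .$$
Lemma 4 gives (2). □

The ratio in (3) decreases as $m$ grows, whereas the earlier bounds increase. If $\epsilon\ge m^{-O(1)}$, it is $\frac12\ln\frac1\epsilon+O(1)$.

After the values in each sampled column are replaced by their ranks, one greedy step takes $O(ms)$ time. The total time after sampling is $O(ms(|A|+\log s))$.

One pass suffices even when $n$ is unknown. Give the tuples independent uniform labels in $[0,1]$ and retain the $\lfloor s\rfloor$ smallest. If $V_0>V$ at the end of the pass, discard those with label above $q$. This produces $R$ whenever $|R|\le s$.

### 2.4 $(\epsilon,\delta)$-Distinct Minimum Key

Call a tuple *ambiguous* if it shares its class with another tuple. Each ambiguous tuple contributes at least $\ln2$ to $D$. On the whole table it is therefore enough to reduce $D$ from $n\ln n$ to about $\epsilon n$, which takes about $k\ln(\epsilon^{-1}\ln n)$ steps. The difficulty is to do this in small space.

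#### 2.4.1 One Pass

Assume that $n$ is known, as in [1]. Choose $q\le1$ such that either $q\ge4\sqrt{\Lambda/(\epsilon n)}$ or $q=1$.

1. Form $R$ by keeping each tuple independently with probability $q$.
2. Starting from $\emptyset$, run Entropy Greedy for $D_R$ until at most $\epsilon nq^2/2$ tuples are ambiguous within $R$.

**THEOREM 8.** *With probability at least $1-\delta$, this algorithm stores at most $2qn$ tuples and outputs a $(1-\epsilon)$-distinct quasi-identifier of size at most*
$$\Bigl\lceil k\ln\frac{4\log_2n}{\epsilon q}\Bigr\rceil .$$

PROOF. For $q=1$, validity and the storage bound are immediate. Suppose $q<1$.

If $A$ is not $(1-\epsilon)$-distinct, its classes in $T$ contain $\sum\lfloor c/2\rfloor\ge\frac12\sum(c-1)>\epsilon n/2$ disjoint unseparated pairs. These pairs survive independently, each with probability $q^2$. More than $\epsilon nq^2/4$ of them survive, except with probability $e^{-\epsilon nq^2/16}\le e^{-\Lambda}$. When that many survive, $A$ fails the stopping test. Also $\Pr[|R|>2qn]\le e^{-qn/3}\le e^{-\Lambda}$. A union bound proves validity and the storage bound.

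In both cases the initial potential is at most $2qn\ln n$, and the algorithm stops once $D_R(A)\le\frac12\epsilon nq^2\ln2$. Lemma 4 gives the size bound. □

For $n\ge16\Lambda/\epsilon$, the smallest permitted $q$ uses $O(\sqrt{\Lambda n/\epsilon})$ tuples and gives ratio $\frac12\ln\frac n{\epsilon\Lambda}+\ln\ln n+O(1)$. For fixed $\epsilon$, the choice $q=1/\ln\ln n$, when permitted, gives ratio $(1+o(1))\ln\ln n$ from $o(n)$ tuples.

#### 2.4.2 Several Passes

A small uniform sample rarely contains more than two tuples from a small class. Additional passes let us sample inside the classes found so far.

Choose an integer $p\ge2$ and a real $\lambda$ with $2\le\lambda\le n^{1/p}$. Put $\lambda_i=\lambda$ for $i<p$ and $\lambda_p=2$, and define
$$L_i=n^{1-i/p},\quad h=\lceil\lambda n^{1/p}\rceil,\quad \theta_i=\frac\epsilon p\ln\lambda_i,\quad B=\Bigl\lceil\frac{24\log_2n}{\epsilon}\ln\frac{p2^m}\delta\Bigr\rceil .$$
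Note that $h\le n^{3/p}$. Pass $i$ aims to place most tuples in classes of size at most $L_i$. Start with $A_0=\emptyset$, and do the following for $i=1,\dots,p$.

1. Take $B$ fresh, independent, uniform tuples as *anchors*.
2. For each anchor, count the size $c$ of its $A_{i-1}$-class in $T$. Independently for each anchor, use reservoir sampling to draw a uniform subset $R$ of that class, of size $\min\{h,c\}$. Discard $R$ if $c>L_{i-1}$.
3. Let $\Phi_i(A)=\frac1B\sum D_R(A)/|R|$, summed over the retained subsets. Run Entropy Greedy from $A_{i-1}$ until $\Phi_i\le\theta_i/2$, and call the result $A_i$.

The output is $A_p$. In the first pass the only class is $T$, so its anchors need not be known. The anchors for all later passes are drawn during the first.

**THEOREM 9.** *This algorithm makes $p$ passes, stores at most $B(h+p)$ tuples, and outputs a set of size at most*
$$(p-1)\Bigl\lceil k\ln\frac{6\log_\lambda n}\epsilon\Bigr\rceil+\Bigl\lceil k\ln\frac{6\log_2n}\epsilon\Bigr\rceil .$$
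*With probability at least $1-\delta$, the output leaves at most $\epsilon n$ tuples of $T$ ambiguous, and is therefore $(1-\epsilon)$-distinct.*

PROOF. Each term $D_R(A)/|R|$ is at most $\ln h\le\frac3p\ln n$. Lemma 4 then gives the size bound. The storage bound is immediate.

For validity, fix a pass $i$ and condition on $A_{i-1}$, which is independent of the anchors of this pass. Fix $A\supseteq A_{i-1}$. Call a tuple *stuck* if its $A_{i-1}$-class has size at most $L_{i-1}$ and its $A$-class has size greater than $L_i$. Let $f$ be the fraction of stuck tuples. For one anchor, let $Y=D_R(A)/|R|$ if its subset is retained, and $Y=0$ otherwise. We claim that
$$\mathbb EY\ge f\ln\lambda_i.\tag{4}$$

Choose $x$ uniformly from $R$, whether or not $R$ is retained. Then $x$ is uniform in $T$. Let $Z\ge1$ count the tuples of $R$ that agree with $x$ on $A$. We have $\mathbb EY=\mathbb E[\mathbf 1_{\text{retained}}\ln Z]$.

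Consider an $A$-class $C'$ of stuck tuples, of size $c'$, inside an $A_{i-1}$-class $C$ of size $c$. Subsets drawn from $C$ are retained and have size $r=\min\{h,c\}$. Averaging first over $x\in R$ gives
$$\mathbb E\bigl[\mathbf 1_{x\in C'}/Z\mid x\in C\bigr]=\frac{\Pr[R\cap C'\ne\emptyset\mid x\in C]}{r}\le\frac1r .$$
Hence $\mathbb E[1/Z\mid x\in C']\le c/(rc')$. Jensen's inequality gives $\mathbb E[\ln Z\mid x\in C']\ge\ln(rc'/c)$.

If $r=h$, then $rc'/c\ge hL_i/L_{i-1}\ge\lambda\ge\lambda_i$. If $r=c$, then $rc'/c=c'$, an integer greater than $L_i$. It is at least $n^{1/p}\ge\lambda$ for $i<p$, and at least $2$ for $i=p$. In all cases $rc'/c\ge\lambda_i$. Summing over $C'$ proves (4).

Now suppose $f>\epsilon/p$. Then $\Phi_i(A)$ is an average of $B$ independent variables in $[0,\frac3p\ln n]$, each with mean greater than $\theta_i$. So
$$\Pr[\Phi_i(A)\le\theta_i/2]\le\exp\Bigl(-\frac{Bp\,\theta_i}{24\ln n}\Bigr)\le\frac\delta{p2^m}.$$
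Take a union bound over $A$ and $i$. With probability at least $1-\delta$, each $A_i$ leaves at most $\epsilon n/p$ tuples stuck.

Every tuple starts in a class of size $L_0=n$. By induction, a tuple that is never stuck has an $A_i$-class of size at most $L_i$ for every $i$. Since $L_p=1$, such a tuple is not ambiguous at the end. □

Two choices of parameters are of particular interest.

- For $n\ge4$, take $p=\lambda=2$. Two passes and $O(\epsilon^{-1}\Lambda\sqrt n\log n)$ tuples give ratio $2\ln\ln n+2\ln\frac1\epsilon+O(1)$.
- Fix $\epsilon$ and $c\in(0,1)$. For $p=\lceil3/c\rceil$ and $n\ge2^p$, take $\lambda=n^{1/p}$. The algorithm stores $O(\Lambda n^c)$ tuples and has ratio $\ln\ln n+O(1)$. This matches the leading term of Theorem 3.

Finite precision is sufficient in Step 3. Evaluate $\Phi_i$ within $\zeta=\theta_i/(16m)$, and stop when the estimate is at most $\theta_i/2-\zeta$. This adds at most $2k\zeta$ to the potential bound in the proof of Lemma 4, and only changes the constant $6$ to $12$.

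### 2.5 Minimum $\beta$-Separation Quasi-identifier

Lemma 4 needs a small exact key, and a table with small $k_\beta$ may have none. For fixed $\beta$ and $\epsilon$ we return to the greedy rule of [1], with a different analysis.

For a multiset $R$ of tuples, let
$$z_R(A)=\Bigl(\sum(c/|R|)^2\Bigr)^{1/2},$$
where $c$ ranges over the $A$-class sizes. *Pair Greedy* starts from $\emptyset$ and repeatedly adds the attribute that minimizes $z_R$. Equivalently, it adds the attribute that separates the most new pairs.

Fix $\eta>0$, and let $a,b,\rho$ be as in (1). Choose a constant $\xi>0$ so small that $a'=a+2\xi$ and $b'=b-\xi$ satisfy
$$a'<b',\qquad\ln\frac{1-a'}{b'-a'}\le\rho+\frac\eta2 .$$
Let $k_0$ be a sufficiently large constant, depending only on $\beta,\epsilon,\eta$.

1. If $n<\xi^{-2}$, store the table and find an optimal set by trying all sets of fewer than $n$ attributes.
2. Otherwise, draw a multiset $R$ of $\lceil4\Lambda/\xi^2\rceil$ independent uniform tuples.
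3. If some set of at most $k_0$ attributes has $z_R\le b'$, output a smallest such set. If none does, run Pair Greedy until $z_R\le b'$.

**THEOREM 10.** *For fixed $\beta,\epsilon,\eta$, this algorithm runs in polynomial time, makes one pass and stores $O(\Lambda)$ tuples. With probability at least $1-\delta$, it outputs a $(1-\epsilon)\beta$-separation quasi-identifier of size at most $\max\{1,\rho(\beta,\epsilon)+\eta\}\,k_\beta$.*

The proof is in the appendix. Unlike in Theorem 7, the exponent of the running time depends on the fixed parameters.

A table with one attribute rules out every ratio below $1$. So if $\mathrm{NP}\not\subseteq\mathrm{BPP}$, Theorems 2 and 10 show that the infimum of the ratios achievable in randomized polynomial time is exactly $\max\{1,\rho(\beta,\epsilon)\}$. For Separation Minimum Key this is
$$\max\Bigl\{1,\ \tfrac12\ln\tfrac1\epsilon\Bigr\}.$$
In particular, for every fixed $\epsilon>e^{-2}$ one can separate a $1-\epsilon$ fraction of the pairs with at most $k$ attributes. The set cover analysis gives this only for $\epsilon\ge e^{-1}$.

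## 3. RELATED WORK

The three problems, and the method of sampling followed by a union bound over attribute sets, come from Motwani and Xu [1]. The closest later work is that of Hildebrant et al. [2], who showed that $O(m/\sqrt\epsilon)$ tuples expose at least one unseparated pair for every bad attribute set. Lemma 6 is a counting version of that statement. We match their sample size and improve the ratio.

Stopping a greedy covering algorithm early is a standard idea. The estimate of Nemhauser, Wolsey and Fisher [7] gives ratio about $\ln\frac1\epsilon$ for separation in this way. Applied until only $\epsilon n$ pairs remain, it gives about $\ln\frac n\epsilon$ for distinct values. Our leading terms improve on these bounds as well. Partial tests are studied in rough set theory by Moshkov, Piliszczuk and Zielosko [9]. Gulyás, Ács and Castelluccia [10] and Ene et al. [11] study the budgeted version, called general fingerprinting. Their guarantees are essentially $1-1/e$, and the latter work allows turnstile streams.

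For exact keys with Boolean attributes, the information content heuristic achieves $1+\ln n$ [6]. We take our potential from that line of work. Applying that bound to a sample of $\Theta(m/\sqrt\epsilon)$ tuples would leave an additive $\ln m$, which Lemmas 5 and 6 remove.

Cui [12] showed that at most $n\log_2n$ pairs are separated by exactly one attribute of a Boolean key. He deduced that Pair Greedy progresses at least twice as fast as the set cover bound while many pairs remain. This is a precursor of our factor $\frac12$. His counting lemma does not hold for arbitrary domains, as a one-attribute key shows. Lemma 11 below allows arbitrary domains and needs no exact key.

Trading passes for space by repeated sampling is familiar from streaming set cover [13]. There the stream consists of sets. Here it consists of tuples, and we sample within the current classes.

## 4. CONCLUSIONS AND FUTURE WORK

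For fixed error, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we determined the approximation threshold for separation exactly and the threshold for distinct values to leading order. Both are reached in space sublinear in the number of tuples.

We do not know whether ratio $O(\log\log n)$ for distinct values is possible in polynomial time with one pass and $\sqrt n\,\mathrm{poly}(m,\log n)$ space. It is also open whether the term $\ln\ln\frac e\epsilon$ in (2) can be removed for all parameters. Finally, our lower bounds use large domains, and the thresholds for Boolean tables may be smaller.

## 6. APPENDIX

### 6.1 The Progress of Pair Greedy

Fix a multiset $R$ and write $z=z_R$. The *mass* of a part of $R$ is its size divided by $|R|$. Let $0\le a'<b'<1$, and let $K$ be an attribute set with $z(K)\le a'$.

**LEMMA 11.** *Let $A$ be any attribute set, and let $\gamma$ be the largest decrease of $z(A)^2$ obtainable by adding one attribute. Then*
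$$|K|\gamma+2\sqrt\gamma\ge2z(A)\bigl(z(A)-a'\bigr).$$

PROOF. Consider an $A$-class $C$ of mass $\mu=\mu_C$. Attribute $j\in K$ splits it into parts. Write the largest part's mass as $\mu-r_j$, and let $g_j\le\gamma$ be the resulting decrease in the contribution of $C$ to $z^2$.

The sum of the squared masses of the parts is at most $(\mu-r_j)^2+r_j^2$. It is also at most $\mu(\mu-r_j)$. Hence $g_j\ge F(r_j)$, where
$$F(r)=\max\{2r(\mu-r),\ \mu r\}.$$
The first expression is the maximum on $[0,\mu/2]$ and the second on $[\mu/2,\mu]$, so $F$ is nondecreasing on $[0,\mu]$.

Put $w_C=\max\{0,\mu-\sum_{j\in K}r_j\}$. The intersection of the largest parts has mass at least $w_C$, and its tuples agree on $K$. These intersections are disjoint for different $C$. Therefore
$$\sum_Cw_C^2\le z(K)^2\le a'^2.$$

Choose $r_j'\in[0,r_j]$ with $\sum_jr_j'=\mu-w_C$. Then $g_j\ge F(r_j')$. In particular $r_j'^2\le\mu r_j'\le\gamma$, and so
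$$\sum_{j\in K}g_j\ge\sum_{j\in K}\bigl(2\mu r_j'-2r_j'^2\bigr)\ge2\mu(\mu-w_C)-2\mu\sqrt\gamma .$$
Now sum over $C$. The left sides total at most $|K|\gamma$. On the right, $\sum\mu_C=1$ and $\sum\mu_C^2=z(A)^2$, while Cauchy–Schwarz gives $\sum\mu_Cw_C\le z(A)a'$. □

**LEMMA 12.** *Put $x=|K|\ln\frac{1-a'}{b'-a'}$ and $G=\frac1{b'(b'-a')}$. Pair Greedy reaches $z\le b'$ within $1+x+G\sqrt x+G^2$ steps.*

PROOF. Let $z_t$ be the value after $t$ steps, so $z_0=1$, and put $\gamma_t=z_{t-1}^2-z_t^2$. By Lemma 11, each step before termination strictly decreases $z$, so the algorithm terminates. Suppose it takes $N+1$ steps. Then $z_N>b'$.

For $t\le N$, combine Lemma 11 with $\gamma_t\le2z_{t-1}(z_{t-1}-z_t)$ to obtain
$$1\le|K|\frac{z_{t-1}-z_t}{z_{t-1}-a'}+G\sqrt{\gamma_t}\le|K|\ln\frac{z_{t-1}-a'}{z_t-a'}+G\sqrt{\gamma_t}.$$
Sum over $t\le N$. The logarithms telescope, and $\sum\gamma_t\le1$. By Cauchy–Schwarz, $N\le x+G\sqrt N$. This implies $\sqrt N\le G+\sqrt x$, and substituting back gives $N\le x+G\sqrt x+G^2$. □

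### 6.2 Proof of Theorem 10

When the attributes of a minimum $\beta$-separation quasi-identifier are added in order, each one increases the number of classes. So $k_\beta<n$, and Step 1 is correct and takes polynomial time. Assume from now on that $n\ge\xi^{-2}$, and put $s=|R|$.

Fix $A$. Let $\nu$ be the vector of masses of the $A$-classes of $T$, and let $\hat\nu$ be the vector of their masses in $R$. Then $\mathbb E\|\hat\nu-\nu\|_2^2\le1/s$, so $\mathbb E\|\hat\nu-\nu\|_2\le\xi/2$.

The bounded differences inequality [14] concerns a function of $s$ independent variables, each of which can change it by at most $d$. It states that the function exceeds its mean by $t$ with probability at most $e^{-2t^2/(sd^2)}$. For $\|\hat\nu-\nu\|_2$ we may take $d=\sqrt2/s$. By the triangle inequality,
$$\Pr\bigl[|z_R(A)-z_T(A)|>\xi\bigr]\le e^{-s\xi^2/4}\le e^{-\Lambda}.$$
With probability at least $1-\delta$, we therefore have $|z_R(A)-z_T(A)|\le\xi$ for every $A$. Assume this holds.

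If $u=U_T(A)/(n(n-1))$, then $z_T(A)^2=u+(1-u)/n$. Hence $\sqrt u\le z_T(A)\le\sqrt u+\xi$. The output has $z_R\le b'$, so it has $\sqrt u\le b$ and is a $(1-\epsilon)\beta$-separation quasi-identifier. Similarly, a minimum $\beta$-separation quasi-identifier $K$ has $z_R(K)\le a+2\xi=a'<b'$.

If the exhaustive search in Step 3 succeeds, its output has size at most $k_\beta$. Indeed, either $K$ is one of the candidates or $k_\beta>k_0$.

If the search fails, then $k_\beta>k_0$. Lemma 12 bounds the output size by $(\rho+\eta/2)k_\beta+O(\sqrt{k_\beta})$, with an implied constant depending only on $\beta,\epsilon,\eta$. For large enough $k_0$, this is at most $(\rho+\eta)k_\beta$.

The search examines $O(m^{k_0})$ sets, and independent reservoirs collect $R$ in one pass. This proves the resource bounds. □
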